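# Sparse Hessian approximations with condition number independent of the dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hessian matrix with a known sparsity pattern can be estimated by fitting $m$ quasi-Newton conditions $B\Delta=\Gamma$ by least squares. Let $m_0$ be the fewest difference pairs for which the fit can be unique. We ask how many more are needed to bound its condition number independently of the number of variables.

For every pattern with at most $\rho$ nonzeros per row, we show that $m_0+2$ steps can be chosen so that the condition number is bounded in terms of $\rho$ alone. If the graphs of the patterns have uniformly subexponential growth, then $m_0+1$ steps suffice. For band matrices and finite difference stencils with a full diagonal no choice of $m_0$ steps has this property, so there $m_0+1$ is exact. The bound on the row counts cannot be dropped.

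The steps are prescribed in advance from the pattern, and the constants obtained are very large.

**Keywords:** Sparse Hessian, Procrustes problem, condition number, conjugate gradients, local lemma, weighted inequalities

## 1 Introduction

Suppose that a Newton-like method is applied to the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x),\tag{1}$$

where $\nabla f$ can be evaluated but only the sparsity pattern of $\nabla^2f$ is known. Let $\Omega\ne\{0\}$ be the space of real symmetric matrices with this pattern, and let $L=\dim\Omega$. Let $G$ be the graph on $\{1,\dots,n\}$ whose edges are the non-sparse off-diagonal positions. Throughout, the integer $\rho\ge2$ bounds the number of non-sparse entries in a row. Diagonal entries may be sparse.

Fletcher, Grothey and Leyffer [7] collect $m$ steps and the corresponding gradient differences in $n\times m$ matrices $\Delta$ and $\Gamma$. Their Hessian approximation solves the Procrustes problem

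$$\underset{B\in\Omega}{\text{minimize}}\ \|B\Delta-\Gamma\|_F.\tag{2}$$

Their Theorem 1 gives a sufficient condition for uniqueness: in some ordering of the variables, the non-sparse entries of each column of the lower triangle index linearly independent rows of $\Delta$.

Let $m_0$ be the least $m$ for which some $\Delta$ makes the solution unique, that is, makes $V\mapsto V\Delta$ injective on $\Omega$. A Vandermonde matrix shows that $m_0\le\rho$, but $m_0$ can be far smaller. For a full diagonal, Gross and Sullivant [10] identify $m_0-1$ with the least dimension in which $G$ is generically free of stresses. In particular $m_0\le4$ for planar $G$.

Uniqueness says little about whether (2) can be solved accurately or cheaply. These matters depend on

$$\sigma(\Delta)=\min_{V\in\Omega,\ \|V\|_F=1}\|V\Delta\|_F,\qquad \kappa(\Delta)=\frac1{\sigma(\Delta)}\max_{V\in\Omega,\ \|V\|_F=1}\|V\Delta\|_F .$$

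In [7], conjugate gradients are applied to the normal equations in the lower triangular entries of $B$. The quadratic form of that system is $2\|B\Delta\|_F^2$, so its condition number lies between $\kappa^2/2$ and $2\kappa^2$. This suggests the following question.

*How many pairs beyond $m_0$ are needed to keep $\kappa(\Delta)$ bounded as $n$ grows?*

We prove that two spare pairs suffice whenever $\rho$ is bounded (Theorem 1), and that one suffices under subexponential growth (Theorem 2). For band and stencil patterns one spare pair is also necessary (Theorem 3). For example, six gradient differences determine every planar Hessian of bounded degree with bounded condition number.

Earlier schemes either use more pairs or give no such bound. Direct methods (Powell and Toint [17], Coleman and Moré [5]) are well conditioned, but the number of steps is dictated by a colouring of $G$. Substitution methods [17] save steps, at the price of accumulating errors. Estimating each row separately is well conditioned but takes $\rho$ steps (see Section 3). Fowkes, Gould and Scott [8, 9] develop practical least squares and row-wise methods based on past steps.

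For the related problem of approximating an arbitrary matrix by a sparse one, Amsel et al. [3] obtain constant factor accuracy from $O(\rho)$ random products. Musco and Ramesh [15] use $O(k\log n)$ products, where $k$ is the degeneracy of the pattern. We know of no earlier bound on $\kappa$ that is independent of $n$ and holds within an additive constant of $m_0$ for general patterns of bounded degree.

Section 2 proves the three theorems, and Section 3 treats Jacobian matrices. Section 4 shows how the steps can be computed, and Section 5 records what remains open.

## 2 Well conditioned Hessian approximations

We first find $m_0+1$ steps for which $V\Delta$ controls $V$ in an $\ell^p$ quasi-norm with small $p$. This gives a weighted Euclidean inequality, and one further step removes the weights. Under subexponential growth the weights can be bypassed. Lower bounds close the section.

For a matrix $X$, we write $|X_i|$ for the largest modulus in row $i$ and $\|X_i\|$ for the Euclidean norm of that row. Distance in $G$ is denoted by $\operatorname{dist}$, and $\log^+t=\log\max(1,t)$. The following constants depend only on $\rho$:

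$$A_0=1+\lceil6\rho^2\log4\rho\rceil,\quad A=2A_0,\quad p=\frac1{2A(2+\log(1+\rho))},\quad \lambda=(8A\rho^2)^{2/p}.$$

### 2.1 Key idea

**Example: Tridiagonal Hessian**

Here $m_0=2$. Let the rows of $\Delta$ be alternately $(1,0)$ and $(0,1)$. With $y_i=V_{i,i+1}$, $y_0=y_n=0$ and $r_i=y_{i-1}+y_i$, we have

$$\|(V\Delta)_i\|^2=V_{ii}^2+r_i^2 .$$

The choice $y_i=(-1)^i$ for $0<i<n$ shows that $\kappa\ge\sqrt{n-1}$.

Now give row $i$ the weight $w_i=4^{-i}$. In the weighted Euclidean norm, the identity $y_i=r_i-y_{i-1}$ gives $\|y\|_w\le\|r\|_w+\frac12\|y\|_w$. Hence

$$\sum_iw_i\|V_i\|^2\le5\sum_iw_i\|(V\Delta)_i\|^2 .$$

The weights have an exponentially large range, but neighbouring weights differ by a bounded factor.

We shall show that one spare step converts any inequality of this kind into an unweighted one. For a general pattern there is no evident direction in which the weights should decrease. Another spare step is used to prove that suitable weights exist.

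### 2.2 An inequality with a small exponent

**Lemma 1** *Let $Q$ be a nonzero integer polynomial of total degree at most $\ell$ and of degree at most $\rho$ in each variable. Let the variables be independent and uniform on $[-1,1]$, and put $s=1/(2\rho)$. Then $\mathbb E|Q|^{-s}\le4^{s\ell}$.*

**Proof:**
We use induction on the number of variables. A nonzero integer constant satisfies the bound.

Let $Q$ have degree $k\ge1$ in a variable $x$. Its leading coefficient $Q_1$ is a nonzero integer polynomial in the other variables, of total degree at most $\ell-k$. Fix these variables with $Q_1\ne0$ and write $Q=Q_1\prod_{j=1}^k(x-z_j)$.

For every complex $z$ we have $\mathbb E|x-z|^{-sk}\le\mathbb E|x|^{-sk}=(1-sk)^{-1}$. Since $sk\le\frac12$, this is at most $4^{sk}$. Hölder's inequality gives $\mathbb E_x|Q|^{-s}\le4^{sk}|Q_1|^{-s}$, and the induction hypothesis applies to $Q_1$. □

Define the *height* of a matrix by $h(X)=\sum_i\log^+|X_i|$, and let $\nu(X)$ be the number of rows with $|X_i|\ge1$.

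**Lemma 2** *There is a matrix $\Delta\in[-1,1]^{n\times(m_0+1)}$ such that every integer matrix $Z\in\Omega$ satisfies*

$$h(Z)\le A\big(\nu(Z)+h(Z\Delta)\big).\tag{3}$$

**Proof:**
Let $\Delta=[\Delta'\ g]$ have independent entries uniform on $[-1,1]$, where $g$ is the last column. The first $m_0$ columns will limit the number of possible counterexamples to (3), and $g$ will eliminate them.

Let $U$ be a set of $u$ vertices inducing a connected subgraph of $G$. Let $\Omega_U$ consist of the matrices in $\Omega$ supported on $U\times U$, and put $\ell=\dim\Omega_U\le\rho u$. For $H\ge0$, let $\mathcal E_U(H)$ be the event that some integer $Z\in\Omega_U$ has

$$h(Z)>\max\{H,\ A(u+h(Z\Delta))\}.$$

This event depends only on the rows of $\Delta$ in $U$. We claim that

$$\Pr\mathcal E_U(H)\le(8\rho^2)^{-u}e^{-H/(4\rho^2)}.\tag{4}$$

Only $H=0$ is needed here. The general case is used in Section 4.

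We may assume $\ell\ge1$. Fix integers $r_i\ge0$ for $i\in U$, with sum $r$. Consider the event that some integer $Z\in\Omega_U$ satisfies

$$|(Z\Delta)_i|\le e^{r_i+1}\quad(i\in U),\qquad h(Z)\ge A_0(u+r)+H/2.\tag{5}$$

These events cover $\mathcal E_U(H)$, as is seen by taking $r_i=\lfloor\log^+|(Z\Delta)_i|\rfloor$.

*Counting the candidates.* Use the lower triangular entries as coordinates on $\Omega_U$. By the definition of $m_0$, we can select $\ell$ of the linear forms $V\mapsto(V\Delta')_{ic}$, $i\in U$, whose determinant $Q(\Delta')$ is not identically zero. It is an integer polynomial of total degree $\ell$. The variable $\Delta'_{jc}$ occurs in the form $(i,c)$ only when $(i,j)$ is non-sparse, so $Q$ has degree at most $\rho$ in each variable.

Fix $\Delta'$ with $Q(\Delta')\ne0$. Centre an open unit cube at each integer $Z\in\Omega_U$ that satisfies $|(Z\Delta')_i|\le e^{r_i+1}$ for all $i\in U$. These cubes are disjoint. On their union, a selected form from row $i$ takes values in an interval of length

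$$2e^{r_i+1}+\rho\le4\rho e^{r_i}.$$

Each row supplies at most $m_0\le\rho$ forms. By comparing volumes, the number of such $Z$ is at most

$$(4\rho)^\ell e^{\rho r}/|Q(\Delta')|.\tag{6}$$

*Testing one candidate.* Fix $Z$. Conditioning on all components of $g$ except one that multiplies a largest entry of row $i$ gives

$$\Pr\{|(Zg)_i|\le e^{r_i+1}\}\le\exp(r_i+1-\log^+|Z_i|).$$

We use Finner's inequality [6] in the following form: if events $F_i$ are determined by independent variables, and each variable affects at most $\rho$ of them, then $\Pr\bigcap_iF_i\le\prod_i(\Pr F_i)^{1/\rho}$. A matrix $Z$ with the height required in (5) therefore passes all $u$ tests with probability at most

$$\exp\Big(-\frac{(A_0-1)(u+r)+H/2}{\rho}\Big).\tag{7}$$

Let $X$ be the product of (6) and (7). Given $\Delta'$, event (5) has probability at most $\min(1,X)\le X^s$, where $s=1/(2\rho)$. Lemma 1 and $s\ell\le u/2$ bound its unconditional probability by

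$$(16\rho)^{u/2}e^{r/2}(4\rho)^{-3(u+r)}e^{-H/(4\rho^2)}.$$

The sum of $(\sqrt e\,(4\rho)^{-3})^r$ over all choices of the $r_i$ is at most $2^u$. Since $8\sqrt\rho\,(4\rho)^{-3}\le(8\rho^2)^{-1}$, this proves (4).

*Avoiding all the events.* The Lovász local lemma [2, Lemma 5.1.1] shows that all the $\mathcal E_U(0)$ can be avoided together if there are numbers $x_U\in[0,1)$ with

$$\Pr\mathcal E_U(0)\le x_U\prod_{U'\cap U\ne\emptyset}(1-x_{U'}).$$

Take $x_U=(5\rho^2)^{-|U|}$. A connected set of size $u$ is traced by a walk round a spanning tree, so at most $\rho^{2u}$ such sets contain a given vertex $i$. Thus $\sum_{U\ni i}x_U\le\frac14$, and

$$\prod_{U'\cap U\ne\emptyset}(1-x_{U'})\ge(3/4)^{|U|}.\tag{8}$$

The required condition follows from (4), because $\frac18\le\frac3{20}$.

Choose a $\Delta$ that avoids all these events. The nonzero rows of an integer $Z\in\Omega$ induce a subgraph of $G$. Inequality (3) holds for the block of $Z$ on each component of this subgraph, and both sides of (3) are additive over the blocks. □

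**Lemma 3** *If $\Delta$ has entries in $[-1,1]$ and satisfies (3), then*

$$\sum_i|V_i|^p\le2A\sum_i|(V\Delta)_i|^p\qquad\forall V\in\Omega.\tag{9}$$

**Proof:**
Round the entries of $V$ towards zero to obtain an integer matrix $Z\in\Omega$. Then $\nu(Z)=\nu(V)$ and $h(V)\le h(Z)+\nu(V)\log2$.

At most $\nu(V)$ rows of $Z\Delta$ are nonzero, and $|(Z\Delta)_i|\le|(V\Delta)_i|+\rho$. Hence $h(Z\Delta)\le h(V\Delta)+\nu(V)\log(1+\rho)$. Substitution in (3) yields

$$h(V)\le\frac{\nu(V)}{2p}+A\,h(V\Delta).$$

Apply this to $V/t$, multiply by $p^2t^{p-1}$, and integrate over $t>0$. For $a\ge0$,

$$\int_0^\infty\log^+(a/t)\,p^2t^{p-1}dt=a^p,\qquad\int_0^ap^2t^{p-1}dt=pa^p.$$

We obtain $\sum_i|V_i|^p\le\frac12\sum_i|V_i|^p+A\sum_i|(V\Delta)_i|^p$, which is (9). □

### 2.3 Two spare pairs suffice

Johnson and Jones [12] showed that a bounded operator on $L_p$ becomes bounded on $L_2$ after a change of density. The next lemma adapts this idea to (9). The weights are made slowly varying by a summation in the manner of Rubio de Francia [18].

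**Lemma 4** *If $\Delta$ has $m_0+1$ columns and satisfies (9), then there are weights $w_i>0$ such that*

$$w_i\le\lambda w_j\ \text{ for adjacent }i,j,\qquad\sum_iw_i\|V_i\|^2\le\lambda\sum_iw_i\|(V\Delta)_i\|^2\quad\forall V\in\Omega.\tag{10}$$

**Proof:**
The components of $G$ can be treated separately, so assume that $G$ is connected. Take finitely many $V^k\in\Omega$, not all zero, and put

$$a_i=\sum_k\|V^k_i\|^2,\qquad b_i=\sum_k\|(V^k\Delta)_i\|^2,\qquad q=p/2.$$

We first find weights that work for these sums.

Apply (9) to $V=\sum_k\xi_kV^k$, where the $\xi_k$ are independent standard normal variables. Some entry in row $i$ of $V$ has variance at least $a_i/\rho$. Each of the at most $2\rho$ entries in row $i$ of $V\Delta$ has variance at most $b_i$. Taking expectations and cancelling $\mathbb E|\xi_1|^p$ gives

$$\sum_ia_i^q\le4A\rho^2\sum_ib_i^q.$$

Define

$$z_i=\sum_j(2\rho)^{-\operatorname{dist}(i,j)}a_j^q>0,\qquad w_i=z_i^{1-1/q}.$$

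Adjacent values of $z$ differ by a factor of at most $2\rho$, so adjacent weights differ by a factor of at most $\lambda$. At most $\rho^t$ vertices lie at distance $t$ from a given vertex, so $\sum z_i\le2\sum a_i^q$. By Hölder's inequality,

$$\sum_iz_i\le8A\rho^2\sum_i(w_ib_i)^qz_i^{1-q}\le8A\rho^2\Big(\sum_iw_ib_i\Big)^q\Big(\sum_iz_i\Big)^{1-q}.$$

Since $a_i\le z_i^{1/q}$, it follows that

$$\sum_iw_ia_i\le\sum_iz_i\le\lambda\sum_iw_ib_i.\tag{11}$$

To obtain one set of weights for all $V$, let $\mathcal W$ be the set of $w\ge0$ with $\sum w_i=1$ and $w_i\le\lambda w_j$ for adjacent $i,j$. Its members are strictly positive because $G$ is connected. Let $\mathcal D$ be the convex hull of the vectors

$$\big(\lambda\|(V\Delta)_i\|^2-\|V_i\|^2\big)_{i=1}^n,\qquad V\in\Omega,\ \|V\|_F=1.$$

Both sets are compact and convex. Each $y\in\mathcal D$ has the form $\lambda b-a$, so (11) gives $\max_{w\in\mathcal W}w^Ty\ge0$. By the minimax theorem, a single $w\in\mathcal W$ has $w^Ty\ge0$ for all $y\in\mathcal D$. This is (10). □

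The weights could be absorbed by scaling the rows of $\Delta$, but the entries of a step would then have an unbounded range. We therefore cut each scaled step into overlapping pieces and normalize the pieces separately. If the cuts in different steps are staggered, one extra step holds all the overlaps.

**Lemma 5** *If $\Delta\in[-1,1]^{n\times m}$ satisfies (10), then there is a matrix $\widehat\Delta\in[-1,1]^{n\times(m+1)}$ with $\sigma(\widehat\Delta)\ge\lambda^{-(m+2)/2}$.*

**Proof:**
Put $\mu=\lambda^{1/4}$ and write $w_i=\mu^{-4t_i}$. Then $|t_i-t_j|\le1$ whenever $(i,j)$ is non-sparse. Let $D=\operatorname{diag}(\mu^{t_i})$ and apply (10) to $DVD\in\Omega$. The left side is $\sum_{ij}\mu^{2(t_j-t_i)}V_{ij}^2\ge\mu^{-2}\|V\|_F^2$. Hence

$$\|V\|_F^2\le\mu^6\sum_{i,c}R_{ic}^2,\qquad R_{ic}=\sum_jV_{ij}\mu^{t_j-t_i}\Delta_{jc}.\tag{12}$$

Number the columns of $\Delta$ modulo $m$ and those of $\widehat\Delta$ modulo $m+1$. For each integer $k$ let

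$$J_k=[2k,\ 2k+2m),\qquad I_k=[2k-1,\ 2k+2m+1).$$

As $k$ runs through a residue class modulo $m+1$, the intervals $I_k$ partition the real line. Thus the rule

$$\widehat\Delta_{j,\;k\bmod(m+1)}=\mu^{t_j-(2k+2m+1)}\,\Delta_{j,\;k\bmod m}\qquad\text{if }t_j\in I_k\tag{13}$$

defines every entry of $\widehat\Delta$ exactly once. All entries lie in $[-1,1]$.

Fix a row $i$. Exactly $m$ consecutive integers $k$ satisfy $t_i\in J_k$. For each of them, $V_{ij}\ne0$ implies $t_j\in I_k$, and so

$$(V\widehat\Delta)_{i,\;k\bmod(m+1)}=\mu^{t_i-(2k+2m+1)}R_{i,\;k\bmod m}.$$

The factor on the right is at least $\mu^{-(2m+1)}$. These $m$ integers represent every class modulo $m$ and are distinct modulo $m+1$. Therefore $\|R\|_F\le\mu^{2m+1}\|V\widehat\Delta\|_F$, and (12) gives $\|V\|_F\le\mu^{2m+4}\|V\widehat\Delta\|_F$. □

**Theorem 1** *For every symmetric pattern with at most $\rho$ non-sparse entries per row, there is a matrix $\widehat\Delta\in[-1,1]^{n\times(m_0+2)}$ with*

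$$\sigma(\widehat\Delta)\ge\lambda^{-(m_0+3)/2},\qquad\kappa(\widehat\Delta)\le(\rho+1)\lambda^{(m_0+3)/2}.$$

*In particular $\log\kappa(\widehat\Delta)=O(\rho^3\log^3\rho)$, independently of $n$.*

**Proof:**
Apply Lemmas 2 to 5 in turn, with $m=m_0+1$ in Lemma 5. This gives the bound on $\sigma$. The Cauchy–Schwarz inequality gives $\|V\widehat\Delta\|_F^2\le\rho(m_0+2)\|V\|_F^2$, and $m_0\le\rho$. □

### 2.4 A condition under which one spare pair suffices

We say that $G$ has *growth at most $\psi$* if every ball of radius $t=0,1,\dots$ contains at most $\psi(t)$ vertices. The function $\psi$ is *subexponential* if $\psi(t)^{1/t}\to1$. Fixed bandwidths, fixed stencils and quasi-uniform finite element meshes all give polynomial growth.

For localized matrices on spaces of polynomial growth, lower bounds are known to transfer between $\ell^p$ norms (Aldroubi, Baskakov and Krishtal [1], Tessera [19]). The next proof is a localization argument of that type.

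**Theorem 2** *For each subexponential $\psi$ there is a constant $C_\psi$ with the following property. Every pattern whose graph has growth at most $\psi$ admits a matrix $\Delta\in[-1,1]^{n\times(m_0+1)}$ with $\sigma(\Delta)\ge1/C_\psi$ and $\kappa(\Delta)\le C_\psi$.*

**Proof:**
Take $\rho=\max(2,\lceil\psi(1)\rceil)$ and let $\Delta$ be given by Lemma 2. Put $\alpha=(8A)^{-1/p}/\rho$. For $V\in\Omega$ write $v_i=|V_i|$ and $r_i=|(V\Delta)_i|$.

Fix a vertex $k$ and let $\theta_i=e^{-\alpha\operatorname{dist}(i,k)}$, which is zero outside the component of $k$. Define $W\in\Omega$ by $W_{ij}=\min(\theta_i,\theta_j)V_{ij}$. For non-sparse $(i,j)$ this minimum lies between $e^{-\alpha}\theta_i$ and $\theta_i$. Hence

$$|W_i|\ge e^{-\alpha}\theta_iv_i,\qquad|(W\Delta)_i|\le\theta_i(r_i+\alpha\rho v_i).$$

Apply (9) to $W$. Using $(a+b)^p\le a^p+b^p$, $e^{-\alpha p}\ge\frac34$ and $2A(\alpha\rho)^p=\frac14$, we get

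$$\tfrac34\sum_i\theta_i^pv_i^p\le2A\sum_i\theta_i^pr_i^p+\tfrac14\sum_i\theta_i^pv_i^p.$$

In particular, for every $k$,

$$v_k^p\le4A\sum_ie^{-\alpha p\operatorname{dist}(i,k)}r_i^p.$$

The matrix with entries $e^{-\alpha p\operatorname{dist}(i,k)}$ has row and column sums at most

$$\Lambda=\sum_{t\ge0}\psi(t)e^{-\alpha pt}<\infty.$$

Its norm on $\ell^{2/p}$ is therefore at most $\Lambda$, so $\|v\|_2\le(4A\Lambda)^{1/p}\|r\|_2$. The result follows from $\|V\|_F\le\sqrt\rho\,\|v\|_2$ and $\|r\|_2\le\|V\Delta\|_F\le(\rho+1)\|V\|_F$. □

### 2.5 Lower bounds

A *stencil* is a set $\Sigma=-\Sigma\subset\mathbb Z^d$ which contains $0$ and has $2k+1\ge3$ points. Its pattern on the grid $\{1,\dots,N\}^d$ has $(x,y)$ non-sparse exactly when $x-y\in\Sigma$. Band matrices are the case $d=1$, $\Sigma=\{-k,\dots,k\}$.

**Theorem 3** *Fix a stencil with $2k+1$ points. For all large $N$ we have $m_0=k+1$, and every $\Delta$ with $k+1$ columns satisfies $\kappa(\Delta)^2\ge cN^{1/d}$, where $c>0$ depends only on the stencil. Consequently $k+2$ is the least number of pairs for which $\kappa$ can be bounded independently of $N$.*

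**Proof:**
Constants below depend only on the stencil. In the lexicographic ordering each column of the lower triangle has at most $k+1$ non-sparse entries, so $m_0\le k+1$ by [7, Theorem 1]. Also $L=(k+1)n-O(N^{d-1})$ and $m_0n\ge L$. Thus $m_0=k+1$ for large $N$.

Let $m=k+1$, let $\Delta_x^T$ be row $x$ of $\Delta$, and scale so that $\max_x\|\Delta_x\|=1$. We may assume $\sigma=\sigma(\Delta)>0$. Testing with matrices that have a single diagonal entry gives $\kappa\ge1/\sigma$ and $\|\Delta_x\|\ge\sigma$ for all $x$.

Write $TV=V\Delta$. The adjoint $T^*Y$ is the restriction of $\frac12(Y\Delta^T+\Delta Y^T)$ to the pattern, and

$$\dim\ker T^*=mn-L\le C_1N^{d-1}.$$

We construct a space of larger dimension on which $T^*$ is small.

Let $r=\lfloor\varepsilon N^{1/d}\rfloor$ and pack $\lfloor N/(4r)\rfloor^d$ disjoint cubes of side $4r$ into the grid. For a small fixed $\varepsilon$ and large $N$, there are more than $C_1N^{d-1}$ cubes and $r$ exceeds the diameter of the stencil.

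For a cube with a central grid point $z$, put $\phi_x=\max(0,r-\|x-z\|_\infty)$. Let $Y$ have rows $(\phi_xS\Delta_x)^T$, where $S=e_ae_b^T-e_be_a^T$ for some $a<b$. The average of $\|S\Delta_x\|^2$ over these pairs is $(2/m)\|\Delta_x\|^2$. We can therefore choose $S$, separately for each cube, so that

$$\|Y\|_F^2\ge\frac2m\sigma^2\sum_x\phi_x^2\ge c_1\sigma^2r^{d+2}.$$

Since $S$ is skew, $(T^*Y)_{xy}=\frac12(\phi_x-\phi_y)\Delta_y^TS\Delta_x$ on the pattern. Hence $\|T^*Y\|_F^2\le C_2r^d$.

The matrices $Y$ from different cubes have disjoint supports, and so do their images under $T^*$. Thus

$$\|T^*Y\|_F\le\frac{C_3}{\sigma r}\|Y\|_F$$

throughout their span. By counting dimensions, the span contains a nonzero $Y$ orthogonal to $\ker T^*$, and for this matrix $\|T^*Y\|_F\ge\sigma\|Y\|_F$. Therefore $\kappa^2\ge\sigma^{-2}\ge r/C_3$.

The last assertion follows from this bound and Theorem 2. □

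For instance, the five-point stencil requires three pairs for uniqueness and exactly four for a bounded condition number.

**Example: Unbounded row counts**

Let $G$ be the complete graph on $N$ vertices with each edge subdivided once, and let the diagonal be full. Ordering the midpoints first shows that $m_0\le3$. Nevertheless no fixed number $m$ of pairs keeps $\kappa$ bounded as $N$ grows.

To see this, scale $\Delta$ so that its longest row has norm 1. Partition the unit ball of $\mathbb R^m$ into finitely many cells of diameter at most $\varepsilon$. For large $N$, the pigeonhole principle and Ramsey's theorem give a triangle whose corners have their rows in one cell, and whose midpoints also have their rows in one cell. Let $V$ be alternately $1$ and $-1$ round the resulting hexagon and zero elsewhere. Then $\|V\|_F^2=12$ and $\|V\Delta\|_F^2\le6\varepsilon^2$, so $\kappa\ge1/\varepsilon$. Thus the bound in Theorem 1 must depend on $\rho$, even when $m_0$ is bounded.

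## 3 Sparse Jacobian approximations

Consider a Jacobian pattern with at most $\rho$ non-sparse entries in each row and column. If only products $J\Delta$ are available, the least squares problem separates by rows, and uniqueness requires as many steps as the largest row count [7, Theorem 3].

No spare step is needed in this case. Colour the columns with at most $\rho^2$ colours so that columns sharing a row differ. Then use a Vandermonde matrix, as Newsam and Ramsdell [16] do, with one fixed node per colour. Only finitely many row systems can arise, all of full rank, so the condition number is bounded in terms of $\rho$.

When reverse mode differentiation also supplies products with $J^T$, fewer products may suffice, but the rows become coupled. Section 2 covers this case because it allows a sparse diagonal.

**Corollary 1** *Let a nonempty Jacobian pattern have at most $\rho$ non-sparse entries in each row and column. Suppose that $J\mapsto(J\Delta,J^T\Theta)$ is injective on matrices with this pattern, for some $\Delta$ and $\Theta$ with $m$ columns each. Then $m+2$ columns each can be chosen so that the condition number of this map is bounded in terms of $\rho$ alone.*

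**Proof:**
Apply Theorem 1 to the matrices $V=\begin{bmatrix}0&J\\J^T&0\end{bmatrix}$, for which $V\begin{bmatrix}\Theta\\\Delta\end{bmatrix}=\begin{bmatrix}J\Delta\\J^T\Theta\end{bmatrix}$ and $\|V\|_F^2=2\|J\|_F^2$. □

## 4 Implementation

The steps depend only on the pattern, so they are computed once and rescaled to the desired differencing interval. If $\Gamma=\nabla^2f\,\Delta+E$, then the solution of (2) satisfies $\|B-\nabla^2f\|_F\le\|E\|_F/\sigma(\Delta)$.

Each conjugate gradient iteration costs $O(mL)$ operations [7, Section 4.1]. With the steps of Theorem 1 or 2, problem (2) is therefore solved to relative accuracy $\varepsilon$ in $O(n\log(1/\varepsilon))$ operations without a preconditioner. The implied constant depends on $\rho$ or $\psi$.

It remains to find the steps.

**Theorem 4** *Fix $\rho$ and suppose that the pattern and $m_0$ are given. There is an algorithm, using exact real arithmetic and uniform random numbers, which takes an expected number of operations polynomial in $n$ and returns a matrix satisfying Lemma 2 with probability at least $4/5$.*

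**Proof:**
Put $H=4\rho^2\log n$. For connected $U$ of size $u$, let $\mathcal E'_U\subset\mathcal E_U(0)$ be the event that some integer $Z\in\Omega_U$ has

$$H\ge h(Z)>A(u+h(Z\Delta)).$$

This event is empty unless $u<H/A$, which leaves polynomially many sets $U$. For each of them, grouping matrices by the integers $\lfloor\log^+|Z_i|\rfloor$ shows that at most $2^{H+u}7^{\rho u}e^{\rho H}$ matrices have $h(Z)\le H$. Hence all the events $\mathcal E'_U$ can be tested by enumeration in polynomial time.

Draw $\Delta$ uniformly, and while some $\mathcal E'_U$ holds, redraw the rows in $U$. The local lemma condition was verified in Lemma 2. By the theorem of Moser and Tardos [14], the expected number of redraws is at most $\sum_Ux_U/(1-x_U)\le n$.

The output can violate (3) only if some $\mathcal E_U(H)$ holds. Haeupler, Saha and Srinivasan [11] show that the probability of any event at termination is at most its original probability divided by $\prod(1-x_{U'})$. Here the product is over the events $\mathcal E'_{U'}$ with which it shares variables. By (4) and (8), the probability of failure is at most

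$$\sum_{u\ge1}n\rho^{2u}\,(4/3)^u(8\rho^2)^{-u}\,n^{-1}=\sum_{u\ge1}6^{-u}=\tfrac15 .$$

□

This matrix is the one required in Theorem 2. For Theorem 1, conditions (10) form a semidefinite feasibility problem in the $n$ weights, with one matrix inequality of order $L$. Any positive solution gives $\widehat\Delta$ through (13).

## 5 Conclusions

For patterns with bounded row counts, the number of pairs needed for a uniformly well conditioned Procrustes problem exceeds the number needed for uniqueness by at most two. The excess is at most one under subexponential growth, and exactly one for stencils. The proof uses no description of the patterns with a given $m_0$. In this it differs from the construction of particular graphs with a uniform spectral gap in the dual, rigidity, problem by Lew, Nevo, Peled and Raz [13].

The results have three limitations. We do not know whether the second spare pair is ever necessary. The constants are far too large to predict practical performance, and no numerical experiments are reported. Finally, the steps are prescribed, as in [17], so the theorems do not bound $\kappa$ for steps generated by a trust region method. The lower bounds of Section 2.5 apply to those steps as well.
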